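# How Many Multipliers Are Needed When the Karush–Kuhn–Tucker Theorem Fails? A Parity Bound for Degenerate Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Karush–Kuhn–Tucker theorem balances the gradient of the objective function by at most $m$ vectors, where $m$ is the number of active inequalities. We ask whether this count survives when the theorem fails, and we prove that it does in three settings. First, for constraints of finite order in $\mathbb R^n$ whose iterated tangent cones have interior points, we derive a multiplier rule with at most $m$ terms, each a mixed higher derivative of a constraint. Neither convexity nor $p$-regularity is assumed. Next, for constraints of finite order in a Banach space, we show that if the tangent cone is convex and has interior points, then every normal is a sum of at most $m$ extreme normals. Finally, we prove the same bound, modulo the lineality space of the normal cone, for prox-regular sets given by $m$ analytic inequalities and any number of analytic equations. The bounds are sharp and do not depend on the dimension or on the orders of degeneracy.

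**Keywords** Degenerate constraints · Lagrange multipliers · $p$-Regularity · Normal cone · Chains of faces

**Mathematics Subject Classification** 90C46 · 90C30 · 49K27 · 14P15

## 1 Introduction

This paper concerns the number of multipliers in optimality conditions for problems with $m$ active inequality constraints. Under a classical constraint qualification, the Karush–Kuhn–Tucker (KKT) Theorem represents every normal to the feasible set by at most $m$ gradients. At a degenerate point the gradients may vanish, and the normal cone may have infinitely many extreme rays. Carathéodory's theorem then bounds the number of terms only by the dimension. Our goal is to find out whether $m$ terms are still enough.

The question is suggested by the work of Brezhneva and Tret'yakov [1]. Their generalized KKT conditions replace a vanishing gradient by a vector $g_i^{(p)}(\bar x)[h]^{p-1}$, and so again have at most $m$ terms. These conditions need a critical direction $h$ along which the constraints are $p$-regular; see also [2,3]. A second idea in [1] is to compare $h$ with $-h$, which reveals a special role of constraints of even order. We show that this reflection, applied to the vectors of a whole basis, forces the bound $m$ well beyond the $p$-regular case. Some assumption is needed, because a single constraint can produce arbitrarily many independent normals if it is flat or if the feasible set has cusps.

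Our tools come from two areas. We use iterated tangent cones, as in lexicographic differentiation [4,5]. We combine them with a count of signs that is familiar from the theory of fans in real algebraic geometry [6]. For sets without interior points we also use a theorem of Nowel [7] on Euler characteristics of links.

Section 2 states the problem. Section 3 gives an explicit multiplier rule for constraints of finite order under a condition that we call flag regularity. Section 4 treats such constraints in Banach spaces when the tangent cone is convex with interior points. Section 5 replaces interior points by a retraction property for analytic constraints in $\mathbb R^n$. Open questions are in Sect. 6, examples in Sect. 7, a comparison with earlier work in Sect. 8, and conclusions in Sect. 9.

## 2 Formulation of the Problem

Let $X$ be a Banach space, and let $\bar x$ be a feasible point of the problem
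$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m. \tag{1}
$$
We assume that $f$ is Fréchet differentiable at $\bar x$. Inactive constraints have been discarded, so $g_i(\bar x)=0$ for all $i$.

We say that $g_i$ has *finite order* $p_i\ge1$ if it is of class $C^{p_i}$ near $\bar x$ and $g_i^{(p_i)}(\bar x)$ is its first nonzero derivative at $\bar x$. In that case
$$
g_i(\bar x+\xi)=P_i(\xi)+o(\|\xi\|^{p_i}),\qquad P_i(\xi):=\tfrac1{p_i!}\,g_i^{(p_i)}(\bar x)[\xi]^{p_i}. \tag{2}
$$
Every analytic constraint that does not vanish identically near $\bar x$ has finite order.

For a first example, take $g_1=-x_3$, $g_2=x_1^2+x_2^2-x_3^2$ and $\bar x=0$. The normal cone is circular, and the gradients generate only one of its rays. No finite list of vectors generates this cone, yet each of its elements is a sum of at most two extreme normals. Thus the $m$ vectors we look for must be allowed to depend on $f$.

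*Notation:* $T_C(x)$ is the set of $\xi$ such that $x+t_\nu\xi_\nu\in C$ for some $t_\nu\downarrow0$ and $\xi_\nu\to\xi$. For a cone $K$, put $K^\circ:=\{y\in X^*:y\le0\text{ on }K\}$ and $K^*:=-K^\circ$. The feasible set is $S$, its tangent cone is $T:=T_S(\bar x)$, and its normal cone is $N:=T^\circ$. If $\bar x$ is a local minimizer, then $-f'(\bar x)\in N$. We write $\partial_h$ for the derivative in the direction $h$ and $\mathbf 1_K$ for the function equal to $1$ on $K$ and $0$ elsewhere.

## 3 Optimality Conditions with at Most $m$ Multipliers

In this section $X=\mathbb R^n$ and all constraints have finite order.

### 3.1 Flag Regularity and Flag Gradients

A linearly independent sequence $(h_1,\dots,h_s)$, $0\le s\le n$, is a *tangent flag* if $h_j\in T_{j-1}$ for all $j$, where
$$
T_0:=T,\qquad T_j:=T_{T_{j-1}}(h_j).
$$

**Definition 3.1** The set $S$ is *flag-regular at* $\bar x$ if $T_s$ has nonempty interior for every tangent flag $(h_1,\dots,h_s)$. It is *flag-regular along* $h\in T\setminus\{0\}$ if this holds for every tangent flag that begins with $h$.

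This property depends only on $S$, and not on the functions that describe it. Proposition 3.1 below gives sufficient conditions.

For any linearly independent $h_1,\dots,h_s$, put $V_j:=\operatorname{span}\{h_1,\dots,h_j\}$ and $P_i^0:=P_i$. Let $\alpha_{ij}$ be the largest $a\ge0$ with $\partial_{h_j}^aP_i^{j-1}\not\equiv0$, and define
$$
P_i^j:=\frac{\partial_{h_j}^{\alpha_{ij}}P_i^{j-1}}{\alpha_{ij}!},\qquad U_j:=\{\xi:P_i^j(\xi)<0,\ i=1,\dots,m\}.
$$
Each $P_i^j$ is a nonzero homogeneous polynomial that is invariant under translations by $V_j$. By Taylor's formula,
$$
P_i^{j-1}(h_j+\xi)=P_i^j(\xi)+\text{terms of higher degree in }\xi. \tag{3}
$$
For a basis $H=(h_1,\dots,h_n)$, the polynomial $P_i^n$ is a nonzero constant $c_i(H)$. It is the coefficient of the lexicographically largest monomial $t_1^{\alpha_{i1}}\cdots t_n^{\alpha_{in}}$ of $P_i(t_1h_1+\dots+t_nh_n)$.

**Definition 3.2** A basis $H$ is *admissible* if $c_i(H)<0$ for all $i$. If $H$ is admissible and $\alpha_{in}$ is odd, the linear functional
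$$
G_i(H):=g_i^{(p_i)}(\bar x)[h_1]^{\alpha_{i1}}\cdots[h_{n-1}]^{\alpha_{i,n-1}}[h_n]^{\alpha_{in}-1}
$$
is called a *flag gradient*.

### 3.2 The Multiplier Rule

Put $I(h):=\{i:P_i(h)=0\}$.

**Theorem 3.1** (Necessary optimality conditions) *Let $X=\mathbb R^n$, let $\bar x$ be a local minimizer of* (1)*, and let all $g_i$ have finite order.*

(a) *If $S$ is flag-regular at $\bar x$, then there are flag gradients $G_{i_l}(H_l)$ and numbers $\lambda_l>0$ such that*
$$
f'(\bar x)+\sum_{l=1}^{k}\lambda_lG_{i_l}(H_l)=0,\qquad 0\le k\le m. \tag{4}
$$

(b) *If $S$ is flag-regular along $h\in T\setminus\{0\}$, then either $\langle f'(\bar x),h\rangle>0$, or* (4) *holds with $k\le|I(h)|$, with all $i_l\in I(h)$, and with every $H_l$ beginning with $h$.*

The indices $i_l$ may repeat, so the bound does not come from assigning one term to each constraint. The proof rests on two lemmas.

**Lemma 3.1**

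(a) *For every tangent flag, $T_j+V_j=T_j$ and*
$$
U_j\subseteq T_j\subseteq\{\xi:P_i^j(\xi)\le0,\ i=1,\dots,m\}. \tag{5}
$$

(b) *A basis is a tangent flag if and only if it is admissible.*

(c) *Let $H$ be admissible. If $T_{n-1}\ne\mathbb R^n$, then $H$ has a flag gradient. Every flag gradient $v$ of $H$ vanishes on $V_{n-1}$, satisfies $T_{n-1}=\{v\le0\}$, and takes a negative value on each $T_j$, $j<n$.*

*Proof* (a) If $h_j+t\xi$ lies in the cone $T_{j-1}$, then so does $(1+ct)(h_j+t\xi)$ whenever $1+ct>0$. Hence $T_j+\mathbb Rh_j=T_j$. Invariance under $V_{j-1}$ passes from $T_{j-1}$ to $T_j$.

For $j=0$, (5) follows from (2). For $j>0$, (3) shows that
$$
\xi\in U_j\ \Longrightarrow\ h_j+t\xi\in U_{j-1}\quad\text{for all small }t>0. \tag{6}
$$
This gives the first inclusion by induction. For the second, divide $P_i^{j-1}(h_j+t_\nu\xi_\nu)\le0$ by $t_\nu^{\deg P_i^j}$ and pass to the limit.

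(b) If $H$ is a tangent flag, then (5) with $j=n$ gives $c_i(H)\le0$. These constants are nonzero, so $H$ is admissible.

Conversely, let $H$ be admissible, and let $t_n(\cdot)$ be the last coordinate in this basis. Invariance under $V_{n-1}$ gives
$$
P_i^{n-1}=c_i(H)\,t_n^{\alpha_{in}}. \tag{7}
$$
Thus $h_n\in U_{n-1}$. The implication (6) holds for any basis. By downward induction, each $U_{j-1}$ contains a vector with $t_n>0$ and has $h_j$ in its closure. By upward induction and (5), $h_j\in T_{j-1}$ for all $j$.

(c) If all $\alpha_{in}$ are even, then (5) and (7) give $T_{n-1}=\mathbb R^n$. If some $\alpha_{in}$ is odd, they give $T_{n-1}=\{t_n\ge0\}$. Differentiating (7) shows that $G_i(H)$ is a negative multiple of $t_n$. By the proof of (b), each $T_j$, $j<n$, contains a vector with $t_n>0$. □

For a tangent flag, let $\Gamma_j$ be the compact set of unit vectors in $T_j$ that are orthogonal to $V_j$. By Lemma 3.1(a), a functional lies in $T_j^\circ$ exactly when it vanishes on $V_j$ and is nonpositive on $\Gamma_j$. The definition of the tangent cone also gives
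$$
y\in T_{j-1}^\circ,\quad\langle y,h_j\rangle=0\quad\Longrightarrow\quad y\in T_j^\circ. \tag{8}
$$

**Lemma 3.2** *Let $(h_1,\dots,h_s)$ be a tangent flag with $T_s^\circ\neq\{0\}$. Assume that the cones $T_j$, $j\ge s$, have nonempty interior for this flag and all its extensions. Then the flag extends to an admissible basis that has a flag gradient.*

*Proof* Since $T_s\ne\mathbb R^n$, we have $s<n$. If $s=n-1$, choose $h_n\in T_{n-1}\setminus V_{n-1}$ and apply Lemma 3.1.

Let $s\le n-2$. The closed convex cone $T_s^\circ$ is nonzero and contains no line. It lies in $V_s^\perp$, which has dimension at least two. Hence it has a nonzero boundary point $y$ relative to $V_s^\perp$. If $y$ were negative on all of $\Gamma_s$, it would be an interior point. So $y$ vanishes at some $h_{s+1}\in\Gamma_s$. By (8), $T_{s+1}^\circ\ne\{0\}$, and induction on $n-s$ completes the proof. □

*Proof (Theorem 3.1)* We construct a tangent flag $H=(h_1,\dots,h_n)$, functionals $y_j\in T_j^\circ$, and an index set $J$. Start with $y_0:=-f'(\bar x)$. In case (b) we may assume $\langle y_0,h\rangle=0$, and we put $h_1:=h$ and $y_1:=y_0$.

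Suppose $h_1,\dots,h_{j-1}$ and $y_{j-1}$ have been chosen, where $j\le n$. Flag regularity gives $\Gamma_{j-1}\neq\emptyset$.

*Case 1:* $y_{j-1}$ vanishes at a point of $\Gamma_{j-1}$. Take that point as $h_j$, and put $y_j:=y_{j-1}$.

*Case 2:* $y_{j-1}<0$ on $\Gamma_{j-1}$. Lemmas 3.2 and 3.1(c) provide a flag gradient $v_j$, for some admissible basis beginning with $h_1,\dots,h_{j-1}$, that vanishes on $V_{j-1}$ and is negative somewhere on $\Gamma_{j-1}$. By compactness, there is a largest $\lambda_j>0$ such that
$$
y_j:=y_{j-1}-\lambda_jv_j
$$
is nonpositive on $\Gamma_{j-1}$, and $y_j$ vanishes at some $h_j\in\Gamma_{j-1}$. Include $j$ in $J$. Since $\langle y_{j-1},h_j\rangle<0$, we have
$$
-h_j\notin T_{j-1}\qquad(j\in J). \tag{9}
$$

In both cases $y_j\in T_j^\circ$ by (8). Since $T_n=\mathbb R^n$, we end with $y_n=0$, that is,
$$
-f'(\bar x)=\sum_{j\in J}\lambda_jv_j.
$$

It remains to count the terms. We claim that the columns $(\alpha_{1j},\dots,\alpha_{mj})$, $j\in J$, of exponents of $H$ are linearly independent modulo 2. If not, there is a nonempty $J'\subseteq J$ such that $\sum_{j\in J'}\alpha_{ij}$ is even for every $i$. Form $H'$ from $H$ by replacing $h_j$ with $-h_j$ for all $j\in J'$. The exponents do not change, and
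$$
c_i(H')=(-1)^{\sum_{j\in J'}\alpha_{ij}}\,c_i(H)=c_i(H)<0.
$$
By Lemma 3.1(b), $H'$ is a tangent flag. For the smallest $j\in J'$, the first $j-1$ vectors of $H$ and $H'$ agree, so $-h_j\in T_{j-1}$. This contradicts (9). Hence $|J|\le m$.

In case (b), let $i\notin I(h)$. For any basis beginning with $h$, the exponents of $P_i$ are $(p_i,0,\dots,0)$. Since $1\notin J$, such a constraint supplies none of the $v_j$, and its entries in the columns $j\in J$ vanish. Hence $|J|\le|I(h)|$. □

The next proposition shows the scope of flag regularity.

**Proposition 3.1**

(a) *Let $h\neq0$ satisfy $P_i(h)\le0$ for all $i$, and put $a_i:=g_i^{(p_i)}(\bar x)[h]^{p_i-1}$. Suppose that $\langle a_i,\xi\rangle<0$ for some $\xi$ and all $i\in I(h)$. Then $h\in T$, and $S$ is flag-regular along $h$. Moreover, the flag gradients in Theorem* 3.1(b) *are among the $a_i$.*

(b) *If $T$ is a finite union of closed convex cones with nonempty interiors, then $S$ is flag-regular at $\bar x$.*

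(c) *$S$ is flag-regular at $\bar x$ if, for some $c,\delta>0$,*
$$
\operatorname{vol}(S\cap B(x,r))\ge cr^n\quad\text{for all }x\in S\cap B(\bar x,\delta),\ 0<r<\delta.
$$

*Proof* (b) The tangent cone to such a union, at any of its points, is again such a union.

(a) We have $h+t\xi\in U_0$ for small $t>0$, so $h\in T$. With $h_1=h$, the form $P_i^1$ is a positive multiple of $a_i$ for $i\in I(h)$ and a negative constant otherwise. By (5), $T_1$ is a convex polyhedral cone with interior points, and the argument for (b) applies. Finally, $\alpha_{i1}=p_i-1$ for $i\in I(h)$, so $G_i(H)=a_i$ whenever it occurs.

(c) Let $\xi\in T$, with $\bar x+t_\nu\xi_\nu\in S$, and fix $r>0$. For large $\nu$, the uniformly bounded sets $t_\nu^{-1}(S-\bar x)\cap B(\xi_\nu,r)$ have measure at least $cr^n$. So does the set of points lying in infinitely many of them, and this set is contained in $T\cap\bar B(\xi,r)$. Thus $T$ satisfies the density estimate, and by induction so does every $T_j$. The zero sets of the $P_i^j$ have measure zero, so (5) gives $U_j\ne\emptyset$. □

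The hypothesis in (a) is $p$-regularity along $h$. Hence Theorem 3.1(b) contains the necessary conditions of [1, Theorems 4.4 and 6.1] for $h\ne0$.

## 4 The Number of Multipliers in Banach Spaces for a Convex Tangent Cone

A *face* of a convex cone $K$ is a convex subcone $F\ni0$ such that $y,z\in K$ and $y+z\in F$ imply $y,z\in F$. Let $\ell(K)$ be the supremum of all $k$ for which there is a chain of faces $F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k$. An *extreme normal* is a nonzero vector on an extreme ray of $N$.

**Theorem 4.1** *Let $X$ be a Banach space, and let $g_1,\dots,g_m$ have finite order at $\bar x$. Assume that $T$ is convex and has nonempty interior. Then*
$$
\ell(T)\le m,\qquad\ell(N)\le m,
$$
*and every element of $N$ is a sum of at most $m$ extreme normals. In particular, this holds for $-f'(\bar x)$ if $\bar x$ is a local minimizer.*

The smallest face of $K$ containing $y$ is $F(y):=\{z\in K:cy-z\in K\text{ for some }c>0\}$. It follows that $\ell(K)\ge k$ if and only if there are $w_1,\dots,w_k\in K$ with
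$$
c(w_1+\dots+w_{j-1})-w_j\notin K\qquad\text{for all }c>0,\ j=1,\dots,k. \tag{10}
$$
Indeed, given a chain, take $w_j\in F_j\setminus F_{j-1}$. Conversely, take $F_j=F(w_1+\dots+w_j)$. Condition (10) is preserved when the $w_j$ are multiplied by positive numbers.

We state the two lemmas behind Theorem 4.1 in a form that also serves Sect. 5.

**Lemma 4.1** (Parity) *Let $K$ be a closed convex cone with nonempty interior in a Banach space. Let $Q_1,\dots,Q_s$ be nonzero continuous homogeneous polynomials, possibly constant, such that*
$$
\sum_{l=1}^s\operatorname{sgn}Q_l(\xi)=2^m\,\mathbf 1_K(\xi)\qquad\text{whenever }Q_1(\xi)\cdots Q_s(\xi)\ne0. \tag{11}
$$
*Then $\ell(K)\le m$ and $\ell(K^*)\le m$.*

*Proof* Suppose $\ell(K^*)\ge k\ge1$, and take $w_1,\dots,w_k\in K^*$ as in (10). For each $\eta>0$ we construct $u_j\in K^*$ and $z_j\in K$ with
$$
|\langle u_i,z_j\rangle-\delta_{ij}|<\eta,\qquad i,j=1,\dots,k. \tag{12}
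$$
Assume that $u_i$ and $z_i$ have been chosen for $i<j$. Let $u_j$ be a positive multiple of $w_j$, so small that $\langle u_j,z_i\rangle<\eta$ for $i<j$. By (10), there is $z_j\in K$ with
$$
\langle u_j,z_j\rangle>\eta^{-1}\sum_{i<j}\langle u_i,z_j\rangle\ge0.
$$
Normalize $z_j$ by $\langle u_j,z_j\rangle=1$. This yields (12). If instead $\ell(K)\ge k$, we obtain (12) by exchanging the roles of $K$ and $K^*$ and using the separation theorem.

Since $K$ has interior points, it contains a vector $z_0$ at which no $Q_l$ vanishes. The polynomials $\varepsilon\mapsto Q_l(z_1+\varepsilon z_0)$ are nonzero. Replacing $z_1$ by $z_1+\varepsilon z_0$ for a suitable small $\varepsilon>0$, we keep (12) and ensure that each polynomial
$$
t\mapsto Q_l(t_1z_1+\dots+t_kz_k),\qquad t\in\mathbb R^k,
$$
is nonzero. Divide each by the norm of its coefficient vector. Along some sequence $\eta\downarrow0$, they converge to nonzero polynomials $R_l$.

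Fix $t$ with all $t_j\ne0$ and all $R_l(t)\neq0$. If all $t_j>0$, then $\sum_jt_jz_j\in K$. If some $t_i<0$, then $\langle u_i,\sum_jt_jz_j\rangle<0$ for small $\eta$, so $\sum_jt_jz_j\notin K$. Therefore (11) gives
$$
\sum_l\operatorname{sgn}R_l(t)=2^m\,\mathbf 1_{\mathbb R^k_+}(t). \tag{13}
$$

Let $D\ge2$ exceed the degrees of all $R_l$. For $\sigma\in\{\pm1\}^k$, put $t_j=\sigma_jM^{D^{k-j}}$. For large $M$, the lexicographically largest term $bt^\beta$ of $R_l$ dominates the others, so $\operatorname{sgn}R_l(t)=\sigma^\beta\operatorname{sgn}b$. The sum of this expression over all $\sigma$ is $0$ or $\pm2^k$. Summing (13) over $\sigma$, we find that $2^k$ divides $2^m$. Hence $k\le m$. □

The second lemma is due to Ito and Lourenço [8, Theorem 4] in finite dimensions. Their argument carries over as follows.

**Lemma 4.2** *Let $K$ be a closed convex cone in a normed space that contains no line. If $\ell(K)\le m$, then every element of $K$ is a sum of at most $m$ vectors on extreme rays.*

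*Proof* For nonzero $y\in K$ and nonzero $v\in F(y)$, there is a largest $\mu>0$ with $y-\mu v\in K$. Maximality gives $v\notin F(y-\mu v)$, so $F(y-\mu v)\subsetneq F(y)$.

Applied to two nonzero elements of a minimal nonzero face, this shows that such a face is a ray. Since $\ell(K)$ is finite, every nonzero face contains a minimal one. We may therefore choose $v$ on an extreme ray and repeat with $y-\mu v$. The faces decrease strictly, so we reach $0$ in at most $m$ steps. □

*Proof (Theorem 4.1)* By (2), the inclusions (5) for $j=0$ hold in a Banach space. Hence, wherever no $P_i$ vanishes,
$$
2^m\mathbf 1_T=\prod_{i=1}^m(1-\operatorname{sgn}P_i)=\sum_{J\subseteq\{1,\dots,m\}}\operatorname{sgn}\prod_{i\in J}(-P_i). \tag{14}
$$
Lemma 4.1 gives both bounds. Since $T$ has interior points, $N$ contains no line, and Lemma 4.2 applies. □

**Corollary 4.1** *Let $C\subset\mathbb R^n$ be a compact convex set defined by $m$ polynomial inequalities $g_i\le0$. Then every point of $C$ is a convex combination of at most $m+1$ extreme points.*

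*Proof* Restrict to the affine hull of $C$, and discard the polynomials that vanish identically on it. The cone over $\{1\}\times C$ satisfies (14) for the at most $m+1$ forms $-t$ and $t^{\deg g_i}g_i(x/t)$. Apply Lemmas 4.1 and 4.2. □

## 5 The General Case of Degeneracy without Interior Points

If the nonzero gradients of the constraints are positively dependent, as in [1, Sect. 5], then $T$ has no interior points. The forms $P_i$ then need not determine $T$, and (14) says nothing. We now treat such sets for analytic constraints, and we also allow equations:
$$
S=\{x\in\mathbb R^n:e_1(x)=\dots=e_q(x)=0,\ g_1(x)\le0,\dots,g_m(x)\le0\}. \tag{15}
$$
Here $m,q\ge0$, and all the functions vanish at $\bar x$.

**Assumption 1** There are a neighborhood $W$ of $\bar x$, a constant $\kappa$, and a continuous map $\Pi:W\to S$ such that $\|\Pi(x)-x\|\le\kappa\operatorname{dist}(x,S)$ for $x\in W$.

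This holds if $S$ is locally a Lipschitz retract. If $S$ is prox-regular at $\bar x$, in particular if it is convex, then the metric projection satisfies Assumption 1 and $T$ is convex [9].

**Theorem 5.1** *Let the functions in* (15) *be real analytic near $\bar x$. Suppose that Assumption* 1 *holds and $T$ is convex. Then $\ell(T)\le m$ and $\ell(N)\le m$. If $\bar x$ is a local minimizer of $f$ on $S$, then*
$$
f'(\bar x)+w+v_1+\dots+v_k=0,\qquad 0\le k\le m,
$$
*where $w\in T^\perp$ and each $v_l\in N$ generates an extreme ray of $N/T^\perp$.*

No rank condition is imposed, and the number of equations does not enter the bound. For $m=0$, the theorem says that $T$ is a linear subspace.

We recover an identity of the form (11) from Euler characteristics. We use the standard properties of bounded subanalytic sets [10,11]. They can be triangulated, and they have an additive Euler characteristic $\chi$ that agrees with the usual one on compact sets. If a subanalytic map $A\to A'$ has exactly $r$ points in each fiber, then $\chi(A)=r\chi(A')$.

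The *link* $\operatorname{lk}(\omega,Y)$ is the intersection of $Y$ with a small sphere centered at $\omega$. For closed $Y$, its homotopy type is that of small punctured conical neighborhoods of $\omega$. It can therefore also be computed from a triangulation, or from any continuous nonnegative subanalytic function on $Y$ that vanishes only at $\omega$.

**Lemma 5.1** (Nowel [7]) *Let $\Omega$ be a compact semianalytic subset of a Euclidean space. Let $Y$ be the common zero set of a family of real analytic functions defined in a neighborhood of $\Omega$. Then there are analytic functions $\phi_1,\dots,\phi_s$, defined near $\Omega$, such that*
$$
\tfrac12\chi(\operatorname{lk}(\omega,Y))=\sum_{l=1}^s\operatorname{sgn}\phi_l(\omega)\qquad\text{for all }\omega\in\Omega.
$$

*Proof (Theorem 5.1)* Let $\bar x=0$, $V:=\operatorname{span}T$ and $d:=\dim V$. The case $d=0$ is trivial, so let $d\geq1$. In a small ball about the origin of $\mathbb R\times\mathbb R^n$, consider
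$$
\Sigma:=\{(\tau,\xi):\tau^2\xi\in S\},\qquad\Sigma^+:=\Sigma\cap\{\tau>0\}.
$$
The closure of $\Sigma^+$ is $Z:=\Sigma^+\cup(\{0\}\times T)$. For $h$ in a smaller closed ball $B\subset V$ centered at $0$, define
$$
\psi(h):=\chi\big(\operatorname{lk}((0,h),\Sigma^+)\big).
$$
Then $\psi(h)=0$ for $h\notin T$.

*Step 1: $2^m\psi$ is a sum of signs of analytic functions on $B$.* For $J\subseteq\{1,\dots,m\}$, let $Y_J$ be the analytic set of triples $(\tau,\xi,\zeta)$, $\zeta\in\mathbb R^m$, such that
$$
e_j(\tau^2\xi)=0\ \ \forall j,\qquad g_i(\tau^2\xi)+\zeta_i^2=0\ \ \forall i,\qquad\zeta_i=0\ \ \forall i\in J.
$$
The disjoint union of the $Y_J$ projects onto $\Sigma$, and each fiber has exactly $2^m$ points. Indeed, if $g_i<0$, then $i\notin J$ and $\zeta_i$ has two possible values. If $g_i=0$, then $\zeta_i=0$, and $i$ may or may not belong to $J$.

The only point of $Y_J$ above $(0,h)$ is $(0,h,0)$. Its link may thus be computed as the preimage of the link of $\Sigma$, and we get
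$$
\sum_J\chi\big(\operatorname{lk}((0,h,0),Y_J)\big)=2^m\chi\big(\operatorname{lk}((0,h),\Sigma)\big)=2^m\big(\chi(\mathbb S^{n-1})+2\psi(h)\big).
$$
The last equality holds because $\Sigma$ contains the hyperplane $\tau=0$ and is symmetric about it. Divide by 2 and apply Lemma 5.1 with $\Omega=\{0\}\times B\times\{0\}$. The term $2^{m-1}\chi(\mathbb S^{n-1})$ is an integer, hence a sum of signs of constants. This proves the claim.

*Step 2: $\psi=(-1)^d$ on a dense subset of $T\cap B$.* Triangulate $Z$ so that $\{0\}\times T$ is a subcomplex. Let $(0,h)$ lie in an open $d$-simplex $\Delta$ of this subcomplex. Such $h$ are dense in $T\cap B$.

Let $\Lambda$ be the simplicial link of $\Delta$ in $Z$. It is nonempty because $Z$ is the closure of $\Sigma^+$. The open star $O$ of $\Delta$ is homeomorphic to the product of $\Delta$ with the open cone over $\Lambda$. Since $\Delta$ is a maximal simplex of $\{0\}\times T$, the set $O\cap\Sigma^+$ corresponds to $\Delta\times\,]0,1[\,\times\Lambda$. The link of $(0,h)$ in $Z$ is homotopy equivalent to the join $\mathbb S^{d-1}*\Lambda$, so
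$$
\psi(h)=\chi(\mathbb S^{d-1}*\Lambda)-\chi(\mathbb S^{d-1})=(-1)^d\chi(\Lambda).
$$

We show that $\Lambda$ is contractible. For $\tau>0$, put
$$
\tilde\Pi(\tau,\xi):=(\tau,\tau^{-2}\Pi(\tau^2\xi)).
$$
Near $(0,h)$ this map is continuous, takes values in $\Sigma^+$, and fixes the points of $\Sigma^+$. Moreover,
$$
\|\tilde\Pi(\tau,\xi)-(\tau,\xi)\|\le\kappa\big(\|\xi-h\|+\tau^{-2}\operatorname{dist}(\tau^2h,S)\big).
$$
The bounded subanalytic function $t^{-1}\operatorname{dist}(th,S)$ has a limit as $t\downarrow0$, and this limit is $0$ because $h\in T$. Hence, for small $\delta$, the map $\tilde\Pi$ sends the convex set
$$
E:=\{(\tau,\xi):0<\tau<\delta,\ \|\xi-h\|<\delta\}
$$
into $O\cap\Sigma^+$. The inclusion $E\cap\Sigma^+\to O\cap\Sigma^+$ thus factors through $E$ and is null-homotopic.

On the other hand, for small $\varepsilon$ the set $E\cap\Sigma^+$ contains the copy $\{(0,h)\}\times\{\varepsilon\}\times\Lambda$ of $\Lambda$. The inclusion of this copy in $O\cap\Sigma^+$ is a homotopy equivalence. Therefore $\Lambda$ is contractible, and $\chi(\Lambda)=1$.

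*Step 3.* By Steps 1 and 2, there are analytic functions $\phi_l$ on $B$, none identically zero, such that $\sum_l\operatorname{sgn}\phi_l=2^m\mathbf 1_T$ on a dense subset of $B$. The left side is locally constant where no $\phi_l$ vanishes, and $T$ is the closure of its interior in $V$. Hence the identity holds at every interior point of $B$ where no $\phi_l$ vanishes.

Let $Q_l$ be the lowest nonzero homogeneous term of $\phi_l$ at $0$. If no $Q_l(\xi)$ vanishes, evaluate the identity at $t\xi$ for small $t>0$. This gives (11) for the cone $T$ in the space $V$. Since $N/T^\perp$ is the polar of $T$ in $V^*$, Lemmas 4.1 and 4.2 complete the proof. □

The theorem also bounds from below the size of convex formulations, even those with additional variables.

**Corollary 5.1** *Let a closed convex cone $C$ be a linear image of a convex set* (15) *with analytic data. Then $m\ge\ell(C^\circ)$. In particular, the least possible $m$ is $k$ for the cone of positive semidefinite $k\times k$ matrices, and $2k$ for a product of $k$ second-order cones of dimension at least two.*

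*Proof* Let $C=A(S)$, and choose $\bar x\in S$ with $A\bar x=0$. By convexity, $y\in C^\circ$ if and only if $A^Ty\in N$. Thus $A^T$ carries a sequence satisfying (10) for $C^\circ$ to one satisfying (10) for $N$. Theorem 5.1, applied to the active constraints, gives $\ell(C^\circ)\le m$.

The two cones named are self-dual and have $\ell=k$ and $\ell=2k$, respectively. The first is described by the $k$ sums of principal minors of equal size. Each second-order cone is described by one linear and one quadratic inequality. □

## 6 Future Work

Theorem 3.1 allows a nonconvex tangent cone but needs interior points, while Theorem 5.1 needs convexity of $T$ but no interior points. We do not have a common generalization. Also, Theorem 5.1 describes its normals geometrically. It would be useful to express them through derivatives of the combined constraints $\tilde g_j$ of [1, Sect. 5].

## 7 Examples

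In all examples $\bar x=0$, and $\mathbf e_j$ denotes a coordinate vector.

**Example 7.1** (Sharpness) In $\mathbb R^m$, let $-g_i$ be the $i$th elementary symmetric polynomial, $i=1,\dots,m$. For a feasible $x$, the polynomial $\prod_j(t+x_j)$ has no positive root, so $S=\mathbb R^m_+$. Only $g_1$ has a nonzero gradient.

The extreme normals are the positive multiples of the vectors $-\mathbf e_j$. By Lemma 3.1(c), every flag gradient is also such a multiple. For $f=\sum_jjx_j$ and $m\geq2$, the KKT conditions fail, and Theorems 3.1, 4.1 and 5.1 each need exactly $m$ terms.

**Example 7.2** (One direction is not enough) Take $m=3$ in Example 7.1, add the constraint $g_4=-(x_3-x_2)(x_3-2x_2)\le0$, and minimize $f=x_2+2x_3$. The feasible set is a nonconvex union of two polyhedral cones with interior points, so it is flag-regular.

The only critical direction is $h=\mathbf e_1$. The vectors $g_i^{(p_i)}(0)[h]^{p_i-1}$ are $-(1,1,1)$, $-(0,1,1)$, $0$ and $0$. Their span does not contain $f'(0)=(0,1,2)$, so the multiplier equation of [1] has no solution. The bases $(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ and $(\mathbf e_1,\mathbf e_3,\mathbf e_2)$ are admissible, and (4) reads
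$$
f'(0)+2g_3'''(0)[\mathbf e_1][\mathbf e_2]+g_3'''(0)[\mathbf e_1][\mathbf e_3]=0.
$$

**Example 7.3** (The assumptions cannot be omitted) Consider the single constraint $\sum_{j=1}^k(y_j^2-x_j^3)^2\le0$ in $\mathbb R^{2k}$, $k\ge2$. It has order four and defines a product of cusps, with convex tangent cone $\mathbb R^k_+\times\{0\}$.

There is no admissible basis, and $f=\sum_jx_j$ needs $k$ extreme normals modulo $T^\perp$. Hence flag regularity, the interior points, and Assumption 1 cannot be omitted from Theorems 3.1, 4.1 and 5.1, respectively.

Finite order and analyticity cannot be replaced by smoothness. Let $\varphi(s)=e^{-1/s}$ for $s>0$ and $\varphi(s)=0$ otherwise. The single constraint $\sum_{j=1}^k\varphi(-x_j)\le0$ then defines $\mathbb R^k_+$.

**Example 7.4** (Reflection does not restore the KKT conditions) In the variables $(s,x)\in\mathbb R\times\mathbb R^5$, minimize $f=-x_5$ subject to $g_i=x_i\le0$, $i=1,\dots,4$, and
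$$
g_5=s(x_1+x_2-x_5)+\|x\|^2\le0,\qquad g_6=s(x_5-x_3-x_4)+\|x\|^2\le0.
$$
A feasible point has $x_5\le x_1+x_2$ if $s<0$, has $x_5\le x_3+x_4$ if $s>0$, and has $x=0$ if $s=0$. So the origin is a minimizer, and the KKT conditions fail there.

The constraints are 2-regular along both $h=(1,0)$ and $-h$, as the vectors $(0,-2,-2,-1,-1,-3)$ and $(0,-1,-1,-2,-2,-3)$ show. Up to a factor, the only linear relation among the six vectors $g_i^{(p_i)}(0)[h]^{p_i-1}$ is
$$
g_1'+g_2'=g_3'+g_4'+g_5''[h]+g_6''[h].
$$
Hence each of them is an extreme direction of the cone they generate. All hypotheses of [1, Theorem 4.2] hold, so that theorem needs a further assumption, such as Assumption 2 of [1]. Our proofs do not use it. The rule (4) holds as $f'+g_3'+g_4'+g_6''[h]=0$.

## 8 Comparison with Other Results

The multiplier rules in [1–3] differentiate along one critical direction and need a regularity condition along it to keep a nonzero coefficient at $f'(\bar x)$. Theorem 3.1 reduces to the rule of [1] under $p$-regularity. It also applies where that rule has no solution (Example 7.2), and part (a) gives multipliers when there is no critical direction. Lasserre [12] proved the KKT Theorem for a convex feasible set with nonconvex constraints, assuming Slater's condition and nonvanishing gradients. None of our theorems requires the gradients to be nonzero.

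Iterated tangent cones of convex cones were studied by Roshchina and Tunçel [5], and flag gradients are analogous to Nesterov's lexicographic derivatives [4]. Sign changes of a lexicographic basis form a fan, and the divisibility used in Lemma 4.1 is a standard property of fans [6]. The algebraic case of Lemma 5.1 comes from the work of McCrory and Parusiński [13] and of Parusiński and Szafraniec [14]. Ghomi and Howard [15] used symmetry of tangent cones to prove that convex real analytic hypersurfaces are $C^1$, which is related to the case $m=1$ of our bounds. Our contribution is to connect these tools with the number of multipliers and the faces of the normal cone.

The closest earlier lower bound that we know is that of Grötschel and Henk [16]. They showed that a description of a $d$-dimensional polyhedron with a vertex needs at least $d$ polynomial inequalities. Corollary 5.1 covers nonpolyhedral cones and allows analytic functions, equations and additional variables. Chains of faces were used to bound Carathéodory numbers in [8] and to obstruct conic lifts in [17]. In those works the chain length of the cone is the input. Theorems 4.1 and 5.1 bound it by the number of inequalities alone.

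## 9 Conclusions

The bound of $m$ multipliers outlives the KKT Theorem. We proved it for flag-regular sets with constraints of finite order, where the terms are explicit mixed derivatives. We also proved it, with extreme normals as terms, for convex tangent cones in two cases: with interior points and constraints of finite order in Banach spaces, and with Assumption 1 and analytic constraints in $\mathbb R^n$. In each case the reason is that $m$ inequalities can forbid at most $m$ independent reflections.
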